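# Asymptotic Agreement Under Imperfect Memory Characterizes Well-Posed Cost Minimization on Finite State Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tsitsiklis and Athans showed that agents who minimize a common strongly convex cost, and exchange tentative decisions regularly, agree asymptotically even if each remembers only his last decision and the latest message. We prove a converse. The unknown state takes finitely many values, and the agents apply an arbitrary measurable rule to their posteriors. The rule guarantees agreement between two such agents, whatever else they observe and forget, if and only if it minimizes an expected cost with bounded optimal value and a uniform margin. For any other rule, a disagreement of fixed size can recur forever, each time with probability at least 1/2 − η, for any η > 0. The characterization is false under perfect memory. We also consider full-support posteriors, an open convex decision set, and a coordinator whose average replaces the agents' decisions at arbitrarily spaced times. There, agreement after the broadcasts is guaranteed if and only if the cost can also be chosen convex.

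## I. INTRODUCTION

Suppose that several agents with a common prior keep receiving observations on an unknown state of the world. Each turns his posterior into a tentative decision, by a rule which is the same for all, and reports that decision to the others. We ask which rules are certain to bring the agents to agreement.

Following Aumann [1], Geanakoplos and Polemarchakis [2] and Borkar and Varaiya [3] proved agreement when the reports are conditional probabilities or expectations. Tsitsiklis and Athans [4] treated rules that minimize the conditional expectation of a common cost. For strongly convex costs, they also found that almost no memory is needed: an agent may discard everything except his previous decision and the message just received. They obtained similar conclusions for agents who hear only an average computed by a coordinator.

Under perfect memory, weaker conditions are known to suffice. With public announcements, Cave [5] and Bacharach [6] need only the sure-thing principle, which says that a decision taken on each of several disjoint events is also taken on their union. Washburn and Teneketzis [7] give a related asymptotic theory. For pairwise communication, Parikh and Krasucki [8] showed that the principle is insufficient and gave a stronger sufficient condition. Ménager [9] treated expected utility maximizers. Sugiura [10] has recently determined the networks on which the sure-thing principle is enough. One might therefore suspect that the cost function in [4] is only a convenient device for the proof.

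We show that, once the agents may forget, it is indispensable. Let the state space be finite, and let the rule be any Borel map from posteriors to a separable metric space. If the rule makes every pair of forgetful agents agree in probability, then it minimizes the expectation of a single cost function. Moreover, the minimization is well posed: the optimal value is bounded, and decisions far from the optimum are uniformly more expensive. Conversely, such a cost gives almost sure agreement on every strongly connected network with deterministic and bounded communication times (Section III). We also show that the best bound obtainable from a cost function equals the worst-case expected number of large revisions.

Memory is what makes the difference (Section IV). Agents who report the mean and the third central moment of the state always agree if they forget nothing. If the state has at least four values, forgetting can make them disagree infinitely often. Agents who report the mean and the variance agree in both cases.

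Convexity has an exact role as well (Section V). Suppose that posteriors have full support, that the decisions form an open convex set, and that a coordinator averages them at arbitrarily spaced times. Then agreement after the broadcasts is guaranteed precisely when the well-posed cost can be chosen convex.

Apart from the finiteness of the state space, the main restriction is the following. Our counterexamples use a continuing stream of observations which are later forgotten. The imperfect memory model of [4] allows this, but we prove no converse for agents who retain all their raw data.

Several ingredients come from elsewhere. The sufficiency proofs are the monotonicity argument of [4], with some additional bookkeeping. Obtaining a representation from a separation theorem is a familiar method; Morris [11] and Samet [12] used it to characterize common priors. The cancellation step in Lemma 3 is modeled on the cancellation law in the axiomatic thermodynamics of Lieb and Yngvason [13]. Separation alone yields only finite schemes, in which large revisions may have very small probability. The main work is to make these revisions occur simultaneously, to join infinitely many schemes into one process, and to realize the averaging operations with two agents.

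### Motivation

Many summaries exchanged in distributed systems are not defined by an optimization problem. Examples are moments, risk measures, and solutions of estimating equations. A designer would like to know whether such a summary can safely serve as both the message and the memory of a processor.

Summaries that minimize an expected cost are called *elicitable* in statistics. For continuous scalar summaries, under regularity conditions, elicitability is equivalent to convexity of the level sets [14] and to the possibility of calibration [15]. For vector summaries there is a characterization by subgradients [16], but convex level sets are no longer enough [17], [18]. Our results give the well-posed form of elicitability an operational meaning in every dimension. In particular, a proof that a summary is not elicitable on a finite state space is also a proof that forgetful processors exchanging it can fail to agree.

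## II. MODEL FORMULATION

Let $\Theta$ be a finite set of states. We let $\Delta$ be either the set of all probability vectors on $\Theta$ (the *closed case*) or the set of strictly positive ones (the *open case*). Unless we say otherwise, the results hold in both cases.

*Assumption 1:* $(U,\rho)$ is a separable metric space, and the decision rule $d:\Delta\to U$ is Borel measurable and onto.

Surjectivity only means that unused decisions have been removed from $U$.

A *system* consists of a probability space, a $\Theta$-valued random variable $x$, and $\sigma$-fields $\mathcal F^i_n$, for agents $i=1,\dots,N$ and times $n\ge0$. The posterior $p^i_n=P(x=\cdot\mid\mathcal F^i_n)$ is required to lie in $\Delta$, and the tentative decision is $u^i_n=d(p^i_n)$. Using one rule for all agents loses nothing, since two agents with different rules disagree, for some prior, even when neither has any information.

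The next two assumptions correspond to those of [4, Theorem 1].

*Assumption 2 (Imperfect Memory):* The decision $u^i_{n-1}$, and every message received by agent $i$ at time $n$, are $\mathcal F^i_n$-measurable.

*Assumption 3:* Transmission and reception times are deterministic. There are a strongly connected directed graph on the agents and an integer $B$ with the following property. For each arc $(j,i)$ and each $n$, some decision $u^j_m$ is received by $i$ at a time $m'$, where $n\le m\le m'\le n+B$.

A *dialogue* is a system with $N=2$, satisfying Assumption 2, in which each agent receives at every time $n\geq 1$ the other's decision of time $n-1$.

A *cost* is a function $c:\Theta\times U\to[0,\infty]$. With the convention $0\cdot\infty=0$, we write

$$c(p,v)=\sum_\theta p(\theta)c(\theta,v),\qquad G(p)=c(p,d(p)),\qquad \|c\|=\sup_{p\in\Delta}G(p).$$

We say that $c$ *supports* $d$ if $\|c\|<\infty$ and $c(p,v)\ge G(p)$ for all $p,v$. A supporting cost has *margin $\kappa$ at $\epsilon$* if

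$$c(p,v)\ge G(p)+\kappa\qquad\text{whenever }\rho(v,d(p))\ge\epsilon. \tag{1}$$

It is *well posed* if it has a positive margin at every $\epsilon>0$. In that case $d(p)$ is the unique minimizer of $c(p,\cdot)$.

Since $c(\theta,d(p))\le\|c\|/p(\theta)$, a supporting cost can be infinite only at a decision that is never taken in the state concerned. In the open case it is always finite.

The strongly convex costs of [4, Assumption 2] are well posed when $\Theta$ is finite, with margin proportional to $\epsilon^2$. In the closed case, a compactness argument shows the same for any finite continuous cost with unique minimizers on a compact $U$.

The following lemma, proved in the Appendix, requires no measurability of $c$.

*Lemma 1:* Let $c$ support $d$ with margin $\kappa$ at $\epsilon$. Let $p,p'$ be the posteriors given $\mathcal F,\mathcal F'$, and suppose that $d(p)$ is $\mathcal F'$-measurable. Then

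$$\kappa\,P\big(\rho(d(p),d(p'))\ge\epsilon\big)\le E[G(p)]-E[G(p')].$$

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR AGREEMENT

Assumption 1 is in force from now on. The theorems are proved in the Appendix.

*Theorem 1:* For finite $\Theta$, the following are equivalent.

a) In every dialogue, $\rho(u^1_n,u^2_n)\to0$ in probability.

b) In every system satisfying Assumptions 2 and 3, for all $i,j$ and $\epsilon>0$,

$$\sum_nP\big(\rho(u^i_n,u^j_n)\ge\epsilon\big)<\infty,\qquad \sum_nP\big(\rho(u^i_n,u^i_{n+1})\ge\epsilon\big)<\infty .$$

In particular, disagreements and revisions tend to zero almost surely.

c) The rule $d$ is supported by a well-posed cost.

If c) fails, there is an $\epsilon>0$ such that, for every $\eta>0$, some dialogue with finite $\sigma$-fields $\mathcal F^i_n$ satisfies

$$P\big(\rho(u^1_n,u^2_n)\ge\epsilon\big)\ge\tfrac12-\eta\qquad\text{for infinitely many }n. \tag{2}$$

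The dialogues in (2) are of a simple kind. Each new observation takes finitely many values, and its law depends on the past only through the state and the current decision. One agent sees it a step before the other.

No regularity of $d$ is assumed, but some follows. Under c), the level sets of $d$ are convex, which is the sure-thing principle. Also, if $p$ has full support, then $c(q,d(p))-G(q)\to0$ as $q\to p$, because $G$ is concave. Hence $d$ is continuous at $p$. With finitely many decisions, only rules that are constant on the full-support beliefs can therefore satisfy a). This reflects the difficulty with ties discussed before Theorem 6 of [4].

We outline why a) implies c). Consider an experiment that splits the belief $(p+q)/2$ into $p$ or $q$, where $d(p)$ and $d(q)$ are far apart. A well-posed cost records a definite gain from this experiment, and Lemma 1 shows that forgetting cannot undo the gain. If no cost records such gains, duality shows that some mixture of these experiments *can* be undone, by a long sequence of small steps which uses up arbitrarily little probability. We perform the experiments all at once, undo them slowly, and start again. Successive mixtures are chosen close enough to one another that the total loss of probability stays small.

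The same duality shows that nothing is lost by using cost functions to count revisions.

*Theorem 2:* Let $\Theta$ be finite and $\epsilon>0$. Then

$$\sup\sum_nP\big(\rho(u_n,u_{n+1})\ge\epsilon\big)=\min\big\{\|c\|: c\text{ supports }d\text{ with margin }1\text{ at }\epsilon\big\},$$

where the supremum is over all one-agent systems satisfying Assumption 2, and the minimum of the empty set is $\infty$.

## IV. THE EXCHANGE OF MOMENTS

In this section $\Theta$ is a finite subset of $\mathbb R$ with at least four elements, and we are in the closed case. Let $m_k=\sum_\theta p(\theta)\theta^k$. We compare the rules

$$d_2(p)=(m_1,\;m_2-m_1^2),\qquad d_3(p)=(m_1,\;m_3-3m_1m_2+2m_1^3),$$

with the Euclidean metric on their ranges. Each reports the mean together with one central moment.

*Theorem 3:*

a) The rule $d_2$ satisfies the conditions of Theorem 1.

b) The rule $d_3$ does not. Hence (2) holds for some dialogue.

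c) Suppose that Assumptions 2 and 3 hold and that $\mathcal F^i_n\subset\mathcal F^i_{n+1}$ for all $i,n$. Then the decisions of agents using $d_3$ converge almost surely to a common limit.

Thus, agreement on all networks under perfect memory does not imply agreement between two forgetful agents, even for a polynomial rule.

The rule $d_3$ is computed in two stages: the mean $y$ is a least squares estimate of $x$, and the second component is a least squares estimate of $(x-y)^3$. Summaries with such a structure are studied in [18]. Intuitively, with perfect memory the first stage settles down and the second can follow. With imperfect memory the revisions of $y$ are only square summable, so the target of the second stage can keep moving. For twice differentiable costs, the obstruction in b) is essentially an example of Frongillo and Kash [17]. Our proof removes the smoothness assumption, as Theorem 1 requires.

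## V. AVERAGING BY A COORDINATOR

We now let the agents communicate only through a coordinator, who forms a weighted average.

*Assumption 4:* We are in the open case, $U$ is an open convex subset of a Euclidean space, and $\rho$ induces its usual topology.

Fix weights $a^i>0$ with sum one, and an infinite deterministic set $M$ of *meeting times*. Define

$$w^i_n=\sum_ja^ju^j_n\quad(n\in M),\qquad w^i_n=u^i_n\quad(n\notin M).$$

The next assumption takes the place of Assumptions 2 and 3.

*Assumption 5:* For all $i,n$, the variable $w^i_n$ is $\mathcal F^i_{n+1}$-measurable.

In other words, each agent must store one decision, and at a meeting the coordinator overwrites it. The scheme of [4, Section V] is a special case, in which every time is a meeting time.

*Theorem 4:* Let $\Theta$ be finite and let Assumption 4 hold. The following are equivalent.

a) In every system satisfying Assumption 5, with two agents, equal weights, and any $M$, we have $\rho(u^1_{n+1},u^2_{n+1})\to0$ in probability as $n\to\infty$ through $M$.

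b) In every system satisfying Assumption 5, $\sum_nP(\rho(u^i_{n+1},w^i_n)\ge\epsilon)<\infty$ for all $i$ and $\epsilon>0$.

c) The rule $d$ is supported by a well-posed cost such that $c(\theta,\cdot)$ is convex for every $\theta$.

The proof that a) implies c) uses long intervals between meetings, and lets an agent forget his own decision when he hears the average. We do not claim that convexity is necessary without these two freedoms.

Condition c) holds for agents who report their posteriors, with the quadratic cost. It is strictly stronger than condition c) of Theorem 1, as the following example shows.

Let $|\Theta|=3$, let $p\ne q$ have full support, and let $r=(p+q)/2$. Take a homeomorphism $h$ of the closed triangle which fixes the boundary and $p$, and exchanges $q$ with $r$. Let $d$ be its restriction to the interior. The cost $\|e_\theta-h^{-1}(v)\|^2$, where $e_\theta$ is the unit vector of state $\theta$, supports $d$ and is well posed.

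Suppose that a convex well-posed cost $c$ also supported $d$, and put $R(s)=c(p,d(s))-G(p)$. Since $d(q)$ is the midpoint of $d(p)$ and $d(r)$, convexity gives $R(q)\le R(r)/2$. On the other hand, the inequalities $c(r,d(r))\le c(r,d(q))$ and $c(q,d(q))\le c(q,d(r))$ give $R(r)\le R(q)$. Hence $R(r)=0$, which contradicts (1). So averaging can destroy agreement even when every decision reveals the whole posterior.

## VI. CONCLUSIONS

On a finite state space, the rules that guarantee agreement among forgetful agents are exactly the minimizers of well-posed costs. For full-support posteriors and an open convex decision set, the rules that also tolerate averaging at arbitrary times are exactly the minimizers of convex well-posed costs. In these models, the common objective assumed in [4], and its convexity, can thus be recovered from the requirement of agreement.

We do not know the corresponding characterization for agents who keep their own observations, or whose observations are conditionally independent given the state. Infinite state spaces also remain open, since Lemma 5 below relies on the compactness of a finite dimensional simplex.

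## APPENDIX

*Proof of Lemma 1:* The function $G=\inf_vc(\cdot,v)$ is bounded and concave. It is therefore continuous on the relative interior of each face of the simplex, and hence Borel.

Put $u=d(p)$ and take a regular conditional law of $(p,p')$ given $u$. Since $u$ is measurable with respect to both $\sigma$-fields, $p$ and $p'$ have the same conditional mean $\bar p_v=P(x=\cdot\mid u=v)$, for almost every $v$. For each fixed $v$, the map $q\mapsto c(q,v)$ commutes with expectation. Hence, for almost every $v$,

$$E[G(p)\mid u=v]=c(\bar p_v,v)=E[c(p',v)\mid u=v]\ge E\big[G(p')+\kappa1_{\{\rho(v,d(p'))\ge\epsilon\}}\,\big|\,u=v\big].$$

The two outer expressions are measurable in $v$, and we integrate them. □

**Populations and moves.** A *population* $s$ is a finitely supported nonnegative measure on $\Delta$. Its mass is $|s|$, and $\langle p\rangle$ denotes the unit mass at $p$. The joint distribution of state and decision determined by $s$ is

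$$[s](\theta,v)=\sum_{p:\,d(p)=v}s(p)p(\theta).$$

For a finitely supported measure $\nu$ on $\Theta\times U$, write $\nu\rhd s'$ if there is a finitely supported $m\ge0$ on $U\times\Delta$ such that

$$\sum_pm(v,p)p(\theta)=\nu(\theta,v),\qquad\sum_vm(v,p)=s'(p). \tag{3}$$

A *move* $s\to s'$ is a choice of such an $m$ with $\nu=[s]$. Moves preserve mass, and they can be added and multiplied by positive constants. There is always an *idle* move $s\to s$, with $m(d(p),p)=s(p)$.

Write $s\Rightarrow s'$ if finitely many moves lead from $s$ to $s'+j$, for some population $j$. Using idle moves, we see that $\Rightarrow$ is transitive, and that such relations can also be added and scaled.

*Lemma 2:* Let $s_0\to s_1\to\cdots$ be moves given by $m_1,m_2,\dots$, with $|s_0|=1$. There are random variables $x,p_0,p_1,\dots$ such that, with $v_n=d(p_n)$, the following hold. The pair $(v_{n-1},p_n)$ has law $m_n$. Moreover, $p_n$ is the posterior given $\mathcal H_n$, where $\mathcal H_0=\sigma(p_0)$ and $\mathcal H_n=\sigma(v_{n-1},p_n)$.

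*Proof:* Let $P(x=\theta,p_0=p)=s_0(p)p(\theta)$. Given the past, with $x=\theta$ and $v_{n-1}=v$, let $p_n=p$ with probability $m_n(v,p)p(\theta)/[s_{n-1}](\theta,v)$. By (3) and induction,

$$P(x=\theta,\ v_{n-1}=v,\ p_n=p)=m_n(v,p)p(\theta).$$

Both claims follow. □

*Lemma 3:*

a) If $b\in\Delta$ and $\sum_ps(p)p\le\lambda b$ componentwise, then $\lambda'\langle b\rangle\Rightarrow s$ for every $\lambda'>\lambda$.

b) If $s+r\Rightarrow s'+r$, then $s+r/T\Rightarrow s'+r/T$ for every positive integer $T$.

*Proof:* a) The vector $\lambda'b-\sum_ps(p)p$ dominates $(\lambda'-\lambda)b$, so it is a positive multiple of an element of $\Delta$. One move therefore suffices.

b) Apply $s/T+r/T\Rightarrow s'/T+r/T$ successively $T$ times, leaving the remaining mass idle. □

Let $\pi$ be the uniform distribution on $\Theta$. By Lemma 3a),

$$\lambda\langle\pi\rangle\Rightarrow s\qquad\text{whenever }\lambda>|\Theta|\,|s|. \tag{4}$$

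**Splits.** For a cost supporting $d$, define

$$J(p,q)=G\Big(\frac{p+q}2\Big)-\frac{G(p)+G(q)}2\ge0 .$$

Call a set $S\subset\Delta^2$ *chargeable* if some supporting cost has $J\ge1$ on $S$. Subsets of chargeable sets are chargeable. So are finite unions, because supporting costs can be added.

For a finitely supported measure $\beta$ on $\Delta^2$, let

$$\beta^-=\sum\beta(p,q)\Big\langle\frac{p+q}2\Big\rangle,\qquad\beta^+=\sum\beta(p,q)\frac{\langle p\rangle+\langle q\rangle}2 .$$

There is a move $\beta^-\to\beta^+$, called the *split*, which divides each midpoint into its two endpoints. The next lemma reverses it.

*Lemma 4:* If $S$ is not chargeable, then for every $\eta>0$ there is a finitely supported probability measure $\beta$ on $S$ such that $\beta^++\eta\langle\pi\rangle\Rightarrow\beta^-$.

*Proof:* Let $K=|\Theta|/\eta$, and consider the following conditions on $c\in[0,\infty]^{\Theta\times U}$:

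$$c(p,d(p))\le c(p,v)\qquad(p\in\Delta,\ v\in U), \tag{5}$$

$$c(p,d(p))\le K\qquad(p\in\Delta), \tag{6}$$

$$1+\tfrac12c(p,d(p))+\tfrac12c(q,d(q))\le c\big(\tfrac{p+q}2,d(\tfrac{p+q}2)\big)\qquad((p,q)\in S). \tag{7}$$

Each condition defines a closed subset of a compact product space, and they have no common solution. Hence some finite subfamily has no solution. In particular, it has no finite nonnegative solution.

Apply Farkas' lemma to this subfamily. We obtain nonnegative multipliers $m(v,p)$, $\sigma(p)$, $\beta(p,q)$ for (5), (6), (7), respectively, such that $K|\sigma|<|\beta|$ and

$$[\beta^++\sigma+r]=\nu+[\beta^-]+z. \tag{8}$$

Here $\nu(\theta,v)=\sum_pm(v,p)p(\theta)$, $r(p)=\sum_vm(v,p)$, and $z\ge0$ has finite support. Equation (8) is the comparison of the coefficients of $c(\theta,v)$. Normalize so that $|\beta|=1$; then $|\sigma|<1/K$.

For each $v$ with $z(\cdot,v)\ne0$, choose $p_v$ with $d(p_v)=v$. Add $\tau\langle p_v\rangle$ to $\sigma$ and $\tau p_v$ to $z(\cdot,v)$. For small $\tau>0$, both (8) and $|\sigma|<1/K$ remain true. Each nonzero $z(\cdot,v)$ is now a multiple of an element of $\Delta$, in the open case as well. Thus $z\rhd j$ for some population $j$.

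Since $\nu\rhd r$ and $[\beta^-]\rhd\beta^-$, equation (8) gives $\beta^++\sigma+r\Rightarrow\beta^-+r$. By Lemma 3b), $\beta^++\sigma+r/T\Rightarrow\beta^-$. For large $T$ we have $|\sigma+r/T|<1/K$, and (4) gives $\eta\langle\pi\rangle\Rightarrow\sigma+r/T$. □

Let $S_\epsilon=\{(p,q):\rho(d(p),d(q))\ge\epsilon\}$.

*Lemma 5:* Suppose that $S_\epsilon$ is not chargeable, and let $0<\eta<1$. There is an infinite sequence of moves, of total mass one, with the following property. Infinitely many of them consist of a split $\lambda\beta^-\to\lambda\beta^+$, with the remaining mass idle, where $\beta$ is a probability measure on $S_\epsilon$ and $\lambda\ge(1-\eta)e^{-2\eta}$.

*Proof:* For $A\subset\Theta$, a point $b$ of the closed simplex, and $\gamma>0$, let $S(A,b,\gamma)$ consist of the pairs in $S_\epsilon$ whose midpoint has support exactly $A$ and lies within distance $\gamma$ of $b$.

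There exist $A$ and $b$ such that $S(A,b,\gamma)$ is not chargeable for any $\gamma$. Otherwise, compactness would express $S_\epsilon$ as a finite union of chargeable sets. These sets $S(A,b,\gamma)$ are nonempty, so the support of $b$ is contained in $A$.

Let $\xi_k=\eta2^{-k}$, for $k\ge1$. Apply Lemma 4 to $S(A,b,\gamma_k)$ to obtain probability measures $\beta_k$ with

$$\beta_k^++\xi_k\langle\pi\rangle\Rightarrow\beta_k^-. \tag{9}$$

We choose the $\gamma_k$ inductively, so small that every $t$ in the support of $\beta_k^-$ satisfies two conditions.

1) If $b(\theta)>0$, then $e^{-\xi_k}b(\theta)\le t(\theta)\le e^{\xi_k}b(\theta)$.

2) If $\theta\in A$, $b(\theta)=0$, and $k>1$, then $t(\theta)\le t'(\theta)$ for every $t'$ in the support of $\beta_{k-1}^-$.

The second condition can be met because the finitely many numbers $t'(\theta)$ are positive.

It follows that $t'\le e^{\xi_k+\xi_{k+1}}t$ whenever $t$ and $t'$ are in the supports of $\beta_k^-$ and $\beta_{k+1}^-$, respectively. Lemma 3a) gives $e^{2\xi_k}\langle t\rangle\Rightarrow\beta^-_{k+1}$. Averaging over $t$, we obtain

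$$\beta_k^-\Rightarrow e^{-2\xi_k}\beta_{k+1}^-. \tag{10}$$

Put $\lambda_1=1-\eta$ and $\lambda_{k+1}=e^{-2\xi_k}\lambda_k$, and start from $\lambda_1\beta_1^-+\eta\langle\pi\rangle$. In stage $k$, split $\lambda_k\beta_k^-$ into $\lambda_k\beta_k^+$. Return to $\lambda_k\beta_k^-$ by (9), using at most $\xi_k$ of the mass at $\pi$. Then pass to $\lambda_{k+1}\beta_{k+1}^-$ by (10). All other mass stays idle. Since $\sum_k\xi_k=\eta$, the mass at $\pi$ suffices for all stages, and $\lambda_k\ge(1-\eta)e^{-2\eta}$. □

*Proof of Theorem 1:* Clearly b) implies a).

Assume c). Fix $\epsilon$, let $\kappa>0$ be a margin at $\epsilon$, and put $g^i_n=E[G(p^i_n)]$. Lemma 1 gives

$$\kappa P\big(\rho(u^i_n,u^i_{n+1})\ge\epsilon\big)\le g^i_n-g^i_{n+1}. \tag{11}$$

So $g^i_n$ is nonincreasing, and the second series in b) is at most $\|c\|/\kappa$.

For an arc $(j,i)$ and a time $n$, take $m,m'$ as in Assumption 3. Lemma 1 also gives

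$$\kappa P\big(\rho(u^j_m,u^i_{m'})\ge\epsilon\big)\le g^j_m-g^i_{m'}\le g^j_n-g^i_{n+B}. \tag{12}$$

Every arc lies on a simple directed cycle. Summing (12) around this cycle and over $n$, we find that the right-hand sides add up to at most $NB\|c\|$. So the probabilities in (12) are summable over $n$, for every $\epsilon$.

Now $\rho(u^j_n,u^i_n)$ is bounded by $\rho(u^j_m,u^i_{m'})$ plus at most $2B$ revisions of agents $i$ and $j$, all made between times $n$ and $n+B$. Applying the preceding bounds with $\epsilon/(2B+1)$ proves the first claim of b) for arcs. The triangle inequality along paths gives it for all $i,j$.

It remains to prove (2) when c) fails, since (2) contradicts a). For any supporting cost, we have $G(\frac{p+q}2)\le\frac12G(p)+\frac12c(q,d(p))$. Therefore

$$c(q,d(p))-G(q)\ge2J(p,q).$$

As $d$ is onto, a cost with $J\ge1$ on $S_\epsilon$ has margin $2$ at $\epsilon$. If every $S_{1/k}$ were chargeable, by a cost $c_k$, then

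$$c=\sum_{k\geq 1}2^{-k}\frac{c_k}{1+\|c_k\|} \tag{13}$$

would be a well-posed supporting cost. Hence $S_{2\epsilon}$ is not chargeable, for some $\epsilon>0$.

Apply Lemma 5 to $S_{2\epsilon}$, with a parameter $\eta'$, and then apply Lemma 2. If $(p,q)\in S_{2\epsilon}$, at least one of $d(p),d(q)$ is at distance $\epsilon$ or more from $d((p+q)/2)$. So, at each of the infinitely many splits,

$$P\big(\rho(v_{n-1},v_n)\ge\epsilon\big)\ge\tfrac12(1-\eta')e^{-2\eta'}.$$

This is at least $\frac12-\eta$ if $\eta'$ is small.

Finally, set $\mathcal F^1_0=\mathcal H_0$ and

$$\mathcal F^1_{2n-1}=\mathcal F^1_{2n}=\mathcal H_n\quad(n\ge1),\qquad\mathcal F^2_{2n}=\mathcal F^2_{2n+1}=\mathcal H_n\quad(n\ge0).$$

At time $2n-2$ both decisions equal $v_{n-1}$, which is measurable with respect to both $\mathcal H_{n-1}$ and $\mathcal H_n$. At time $2n-1$ the decisions are $v_n$ and $v_{n-1}$, and both are $\mathcal H_n$-measurable. Thus we have a dialogue, and it satisfies (2). □

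*Proof of Theorem 2:* By (11), the supremum does not exceed $\|c\|$ for any admissible $c$. It suffices to show that, if no admissible cost has $\|c\|\le K$, where $0\le K<\infty$, then the supremum exceeds $K$.

Repeat the compactness and Farkas argument of Lemma 4, omitting (7) and adding $\phi(v,p)=1_{\{\rho(v,d(p))\ge\epsilon\}}$ to the left side of (5). We obtain

$$[\sigma+r]=\nu+z,\qquad \Phi:=\sum m(v,p)\phi(v,p)>K|\sigma|.$$

After the same small adjustment of $\sigma$ and $z$, this gives a move $\sigma+r\to r+j$ in which mass at least $\Phi$ revises its decision by $\epsilon$ or more.

Start from $T\sigma+r$, make this move $T$ times, and remain idle afterwards. Normalize the mass, and give a single agent the $\sigma$-fields $\mathcal H_n$ of Lemma 2. His expected number of such revisions is at least $T\Phi/(T|\sigma|+|r|)$, which exceeds $K$ for large $T$. □

*Proof of Theorem 3:* a) The cost $(\theta-v_1)^2+(\theta^2-v_2-v_1^2)^2$ is continuous on the compact range of $d_2$, and its expectation has the unique minimizer $d_2(p)$.

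b) Suppose that a well-posed cost supports $d_3$. The functions $1,\theta,\theta^2,\theta^3$ are linearly independent on $\Theta$. We may therefore choose a three dimensional affine family of full-support beliefs whose coordinates $m=(m_1,m_2,m_3)$ range over an open ball $O$.

On $O$, the function $G$ is concave, and the finite affine function $c(\cdot,d_3(m))$ touches it from above at $m$. The gradient $g(m)$ of this affine function thus equals $\nabla G(m)$ almost everywhere.

Since $g(m)$ depends only on $d_3(m)$, it is constant along the flow lines of

$$L=\partial_2+3m_1\partial_3 .$$

This flow preserves Lebesgue measure, so $L\partial_iG=0$ in the sense of distributions, for each $i$. Consequently,

$$0=\partial_1L\partial_3G-\partial_3L\partial_1G=3\,\partial_3^2G .$$

Thus $J(p,q)=0$ for distinct $p,q\in O$ that differ only in $m_3$. With $v=d_3((p+q)/2)$, we have

$$2J(p,q)=\big(c(p,v)-G(p)\big)+\big(c(q,v)-G(q)\big).$$

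So $v$ is optimal for $p$, although $v\ne d_3(p)$. This is a contradiction.

c) We use the least squares agreement argument of [3], [4] twice. Let $\mathcal F^i_\infty$ be generated by the $\mathcal F^i_n$. By martingale convergence and the continuity of $d_3$, the decision $u^i_n$ converges almost surely to $(y^i,z^i)$, where

$$y^i=E[x\mid\mathcal F^i_\infty],\qquad z^i=E[(x-y^i)^3\mid\mathcal F^i_\infty].$$

For each arc $(j,i)$, the pair $(y^j,z^j)$ is $\mathcal F^i_\infty$-measurable, up to null sets. Hence

$$E(x-y^j)^2=E(x-y^i)^2+E(y^i-y^j)^2.$$

Summing around cycles shows that all the $y^i$ equal one variable $y$. The same argument, with $(x-y)^3$ in place of $x$, shows that all the $z^i$ coincide. □

**Averaging.** Assumption 4 holds from here on. We allow the measure underlying a system to have any finite total mass; this does not affect the posteriors.

Given $p,q\in\Delta$ and $\theta\in\Theta$, let $\mu=\min\{p(\theta),q(\theta)\}$. Let $\alpha_{pq\theta}$ be the signed measure on $\Theta\times U$ which is the sum of a mass $2\mu$ at $(\theta,(d(p)+d(q))/2)$ and masses $-\mu$ at $(\theta,d(p))$ and $(\theta,d(q))$. The next lemma produces this change, in the state $\theta$ alone, using arbitrarily little auxiliary mass.

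*Lemma 6:* For every $\eta>0$ there are populations $f,f'$, with $|f|<\eta$, and a two-agent system with the following properties.

a) It has finitely many outcomes and a finite horizon, and it satisfies Assumption 5 with no meetings.

b) Initially the agents have the same posterior, distributed as $\langle p\rangle+\langle q\rangle+f$.

c) At the final time, $(x,(u^1+u^2)/2)$ has distribution $[\langle p\rangle+\langle q\rangle+f']+\alpha_{pq\theta}$.

*Proof:* By the *composition* of a set of outcomes we mean the conditional law of $x$ on it. Introduce sites $k=-L,\dots,L$, and beliefs

$$b_k=\frac{p+q}2+\frac k{2L}(q-p).$$

Then $2b_k=b_{k-1}+b_{k+1}$ for $|k|<L$, and $b_k(\theta)\ge\mu$ for all $k$. Fix $\xi>0$, and take $L$ so large that $b_{-L+1}<(1+\xi)p$ and $b_{L-1}<(1+\xi)q$ componentwise. Let $T$ be a large integer.

Start with mass $2$ and composition $b_k$ at each site $|k|<L$. Add two stocks, of compositions $p$ and $q$, each of mass $(T+L)(1+\xi)$. Perform the following step $T+L$ times, subdividing outcomes as needed.

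1) The mass at each site $|k|<L$ is divided into two unit parcels, of compositions $b_{k-1}$ and $b_{k+1}$. These go to sites $k-1$ and $k+1$.

2) Mass $1+\xi$, of composition $p$, is taken from the first stock. It is divided into a unit parcel of composition $b_{-L+1}$, which goes to site $-L+1$, and a remainder, which is set aside. The second stock supplies site $L-1$ in the same way. The remainders have full support.

3) Parcels that have reached a site $\pm L$ stay there.

Each interior site receives two unit parcels of its own composition, so the step can be repeated. After each step, an agent is told only the origin and destination of the outcome in that step. This determines his previous decision, and his posterior is the composition of the corresponding group.

Both agents follow this scheme from the same initial placement, but they assign outcomes to parcels differently. In each of the first $T$ steps, mark two disjoint sets at site $0$, each of mass $\mu$ and contained in $\{x=\theta\}$. For agent 1, the first set goes right at every step until it reaches $L$, and the second goes left until it reaches $-L$. For agent 2 the directions are exchanged.

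All unmarked outcomes can be routed identically for the two agents. To see this, suppose that they have been so far. Marked sets never return to site $0$, so that site holds the same outcomes for both agents. Each parcel must carry at most one marked set, and has room for it because $b_k(\theta)\ge\mu$. By symmetry, a given parcel carries a marked set for agent 1 exactly when it carries one for agent 2. The room left for unmarked outcomes is therefore the same for both agents, in every state.

After $T+L$ steps all marked sets have reached the end sites. The decisions are $(d(q),d(p))$ on a marked mass $T\mu$, and $(d(p),d(q))$ on another marked mass $T\mu$. Elsewhere they coincide. Hence the distribution of $(x,(u^1+u^2)/2)$ is that of $(x,u^1)$ plus $T\alpha_{pq\theta}$. Each end site holds mass $T+L$, so the distribution of agent 1's posterior dominates $T(\langle p\rangle+\langle q\rangle)$.

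Divide all masses by $T$. Then b) and c) hold, with

$$|f|=\frac{2(T+L)(1+\xi)-2T+2(2L-1)}T .$$

This is less than $\eta$ if $\xi$ is small and $T$ is then taken large. □

*Proof of Theorem 4:* Clearly b) implies a).

Assume c). Each $c(\theta,\cdot)$ is finite and convex on the open set $U$, and hence continuous. Let $g_n=\sum_ia^iE[c(x,u^i_n)]\le\|c\|$. Convexity, Assumption 5, and (1) give

$$g_n\ge\sum_ia^iE[c(x,w^i_n)]\ge g_{n+1}+\kappa\sum_ia^iP\big(\rho(u^i_{n+1},w^i_n)\ge\epsilon\big).$$

Summing over $n$ proves b).

To prove that a) implies c), we enlarge the class of moves. A *round* from $s$ to $s'$ is a two-agent system with equal weights, finitely many outcomes, and times $0,\dots,T$, which satisfies Assumption 5 with $T-1$ as its only meeting time. The agents must have a common posterior at time $0$, distributed as $s$, and a common posterior at time $T$, distributed as $s'$.

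Every move gives a round with $T=1$, by the construction of Lemma 2. Rounds can be scaled, and they can be lengthened by idle steps at the beginning. Rounds of equal length can be added, by taking a disjoint union and telling the agents which component they are in.

Rounds can also be concatenated. Given $x$ and the final posterior of one round, draw the outcome of the next from its conditional law given $x$ and its initial posterior. Both pairs have the law $s'(p)p(\theta)$. So each round keeps its own law, and therefore its own posteriors.

Now redefine $\Rightarrow$ using rounds. It remains transitive and can be added and scaled, so Lemma 3 and (4) still hold. Redefine "chargeable" by requiring the cost to satisfy, in addition,

$$2c\Big(\theta,\frac{v+v'}2\Big)\le c(\theta,v)+c(\theta,v')\qquad(\theta\in\Theta,\ v,v'\in U). \tag{14}$$

Chargeable sets are still closed under subsets and finite unions.

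We check Lemma 4 with these definitions. Add the closed conditions (14) to (5)–(7). For finite costs, since $d$ is onto, each new condition is equivalent to $\int c\,d\alpha_{pq\theta}\le0$ for suitable $p,q,\theta$. Farkas' lemma, followed by the same normalization and adjustment, now gives $|\beta|=1$, $|\sigma|<1/K$, $\nu\rhd r$, $z\rhd j$, and

$$[\beta^++\sigma+r]+\sum_l\gamma_l\,\alpha_{p_lq_l\theta_l}=\nu+[\beta^-]+z, \tag{15}$$

with finitely many multipliers $\gamma_l>0$.

Put $h=\sum_l\gamma_l(\langle p_l\rangle+\langle q_l\rangle)$. Run the systems of Lemma 6 in parallel, scaled by the $\gamma_l$ and padded to a common length, while $\beta^++\sigma+r$ stays idle. Let $f,f'$ be the weighted sums of their auxiliary populations. We choose them so that $|\sigma+f|<1/K$.

Now hold a meeting. By (15), the state and the average have joint distribution

$$\nu+[\beta^-+h+f']+z\ \rhd\ r+\beta^-+h+f'+j .$$

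Draw a new posterior given the state and the average, as in Lemma 2, and tell both agents only the average and this posterior. This completes a round, and shows that

$$\beta^++\sigma+f+(r+h)\Rightarrow\beta^-+(r+h).$$

Lemma 3b), applied to $r+h$, and (4) give $\beta^++\eta\langle\pi\rangle\Rightarrow\beta^-$. Thus Lemma 4 holds. The proof of Lemma 5 then applies unchanged, with rounds in place of moves.

Suppose that some $S_{2\epsilon}$ is not chargeable. Concatenate the rounds supplied by Lemma 5, carrying out each designated split as follows. Hold a meeting while the agents still share their posterior, so that the average is their common decision $v$. At the next time, agent 1 is told $v$ and the new posterior, while agent 2 keeps his information. One time later, with no meeting in between, agent 2 is given the same information as agent 1.

Assumption 5 holds throughout. Immediately after infinitely many meetings, the agents disagree by at least $\epsilon$, with probability bounded away from zero. This contradicts a).

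Hence every $S_\epsilon$ is chargeable, and (13) gives a well-posed cost $c$ satisfying (14). It remains to pass from (14) to convexity. The finite function $c(\theta,\cdot)$ is at most $k\|c\|$ on the set $d(\{p:p(\theta)\ge1/k\})$. These sets are analytic, hence Lebesgue measurable, and they cover $U$. So one of them has positive measure. By Ostrowski's theorem [19, Ch. 9], a real midpoint convex function on an open convex subset of a Euclidean space, bounded above on a set of positive measure, is continuous and therefore convex. □
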